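# Sparsity limits of space-time priors for moving cartoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cartoon-like video is a piecewise smooth image translated along a $C^2$ path. These videos have the same order of metric entropy as still cartoons, and cylindrical shearlets were conjectured to approximate them at the still-image rate $N^{-2}$. We ask whether any fixed representation system can do so. Take a cartoon with a curved edge and move it at constant velocity. We prove that, in every frame, retaining $N$ frame coefficients leaves a squared error of order at least $N^{-1}$ for most initial positions and velocities. This disproves the conjecture and shows that ordinary three-dimensional shearlets are optimal among frames, up to logarithms. The proof rests on a bilinear estimate for the X-ray transform. For $C^2$ paths, we also prove that no dictionary with polynomial depth search gives expansions uniformly bounded in weak $\ell^p$ with $p<1$, although entropy allows every $p>2/3$. For smoother paths we give upper and lower bounds on the best exponent, both tending to $2/3$.

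## 1 Introduction

Reconstructing a moving target from limited data requires prior information about its shape and its evolution. A common way to supply it is to penalize the coefficients of the target in a fixed space-time system. For still images the best performance of such systems is well understood. Curvelets approximate cartoon-like images with $N$ terms and squared error $N^{-2}$, up to logarithms [3], and no dictionary with polynomial depth search is essentially sparser [5]. For three-dimensional cartoons the corresponding rate is $N^{-1}$ [9, 12].

Bubba, Heikkilä, Labate and Ratti [2] base a regularization method for dynamic tomography on the cylindrical shearlets of [7]. To model motion they introduce *cartoon-like videos*

$$f(x,t)=u(x-q(t))\,z(t),\qquad x\in\mathbb R^2,$$

where $u$ is a cartoon, $q$ a path and $z$ an intensity. They conjecture that cylindrical shearlets approximate these at the rate $N^{-2}$, up to logarithms [2, Section 2.2.2]. Counting degrees of freedom supports the conjecture, since the discontinuity surface is determined by three functions of one variable. In fact the class has entropy of order $\varepsilon^{-1}$, as still cartoons do (Proposition 2). The usual hypercube argument [5] therefore cannot exclude the rate $N^{-2}$.

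Here we ask a broader question: *can any fixed system exploit the fact that a video shows one object in translation?* We obtain the following answers.

- **Frames.** Fix $z\ne0$ and a cartoon $u$ with a curved edge, and let $q(t)=a+tv$ with $|a|,|v|\le R$. Let $e_N$ be the least error obtained by retaining $N$ frame coefficients. For every frame, even one designed for $u$, $z$ and $N$,
$$\big|\{(a,v): e_N(f)^2\le \eta/N\}\big|\le C\eta\qquad(\eta>0).$$
The constant depends on the frame only through its condition number (Theorem 8). For almost every $(a,v)$, the $\ell^1$ norm of the frame coefficients is infinite (Corollary 9).
- **Dictionaries.** For $C^2$ paths, no dictionary with polynomial depth search gives expansions with coefficients uniformly $O(k^{-1/p})$ for any $p<1$, however the coefficients are chosen (Theorem 13).

Ordinary three-dimensional shearlets meet both limits up to logarithms. Cylindrical shearlets, as defined in [2], do not: their squared error on a disc is at least of order $N^{-2/3}$ (Proposition 4).

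Lower bounds valid for all orthonormal bases go back to Kashin; see [10]. The closest work to ours is that of Elbrächter and Petersen [8]. They separate dictionary approximation from entropy for classes such as rank-one Sobolev functions. Their main theorems assume a lower Riesz bound, which excludes redundant systems. The moment estimate in our proof of Theorem 13 is the mechanism of their Theorem 3.6. We add a rank-one structure produced by a moving edge, and a counting argument that replaces the Riesz bound by coefficient decay.

Theorem 8 concerns a family with only four parameters and needs a different method. It starts from the $L^2\to L^4$ inequality of Drury [6] and Christ [4] for the X-ray transform. We sharpen that inequality for separated frequencies, in the spirit of Bourgain's bilinear Strichartz estimate [1].

## 2 Moving cartoons

We write $\|\cdot\|$ for the $L^2$ norm and $\widehat w(\xi)=\int w(x)e^{-2\pi i x\cdot\xi}dx$. The symbols $\lesssim$ and $\simeq$ denote bounds up to constants.

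### 2.1 Function classes

Fix $Z>0$. A *cartoon* is a real function $u=h\chi_S$, where $h$ is supported in $[0,1]^2$ with $\|h\|_{C^2}\le1$. The set $S\subset[0,1]^2$ is star-shaped about some point, with a $C^2$ radius function satisfying $1/10\le\rho\le1/2$ and $|\rho''|\le Z$. Since $h$ is Lipschitz and $S$ has bounded perimeter,

$$\|u(\cdot+y)-u\|^2\lesssim |y|. \tag{2.1}$$

We say that $u$ has a *curved edge* if, at some point of $\partial S$, both $h$ and the curvature are nonzero. This is automatic when $h$ has no zero on $\partial S$.

**Definition 1.** For an integer $s\ge2$, the class $\mathcal G_s$ consists of the functions $u(x-q(t))z(t)$, where $u$ is a cartoon and $z:\mathbb R\to\mathbb R$, $q:\mathbb R\to\mathbb R^2$ are supported in $[0,1]$, with $\|z\|_{C^2}\le1$ and $\|q\|_{C^s}\le1$.

Thus $\mathcal G_2$ is the class of [2], with bounds on $q$ and $\rho$ fixed so that upper estimates can be uniform. Lower estimates pass to any larger class. The next result is proved in Appendix A.

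**Proposition 2.** *The $L^2$ covering numbers satisfy $\log\mathcal N(\mathcal G_s,\varepsilon)\simeq\varepsilon^{-1}$ as $\varepsilon\to0$.*

To describe uniform motion, fix $z\neq0$ as in Definition 1. For $w\in L^2(\mathbb R^2)$ and $\theta=(a,v)\in\mathbb R^4$, put

$$w_\theta(x,t)=w(x-a-tv)\,z(t),\qquad \Theta_R=\{(a,v):|a|,|v|\le R\}.$$

If $z$ is supported in $[1/4,3/4]$ and $R$ is small, then $u_\theta\in\mathcal G_s$ for all $\theta\in\Theta_R$. Indeed, we may cut off the path smoothly outside the support of $z$.

### 2.2 Sparse approximations

A sequence $(\psi_i)$ in $L^2(\mathbb R^3)$ is *Bessel* with bound $B$ if $\sum_i|\langle f,\psi_i\rangle|^2\le B\|f\|^2$ for all $f$. Given a second sequence $(\tilde\psi_i)$, define

$$e_N(f)=\inf_{|I|\le N}\Big\|f-\sum_{i\in I}\langle f,\psi_i\rangle\tilde\psi_i\Big\|.$$

For a frame with bounds $A,B$, we take $(\tilde\psi_i)$ to be the canonical dual. Let $c_k^*$ be the $k$th largest of the numbers $|\langle f,\psi_i\rangle|$. Then

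$$\|\tilde\psi_i\|^2\le A^{-1},\qquad e_N(f)^2\le A^{-1}\sum_{k>N}(c_k^*)^2; \tag{2.2}$$

see [12, Lemma 3.1]. The approximation studied in [2, 3, 9] retains the $N$ largest coefficients, so its error is at least $e_N(f)$. For a Riesz basis, $e_N$ is comparable to the best $N$-term error.

**Theorem 3** (Guo and Labate [9]). *There is a Parseval frame of three-dimensional shearlets with the following property. If $f=f_1\chi_D$, where $f_1\in C^2$ is supported in a fixed cube and $D$ is a domain in that cube with $C^2$ boundary, then*

$$c_N^*\lesssim N^{-1}\log N,\qquad e_N(f)^2\lesssim N^{-1}\log^2N\qquad(N\ge2).$$

*The constants are uniform under uniform $C^2$ bounds on $f_1$ and on a fixed number of boundary charts.*

This applies to $\mathcal G_2$. Take $f_1=h(x-q(t))z(t)$, and let $D$ be the tube swept out by $S$, closed off outside $0\le t\le1$.

### 2.3 Cylindrical shearlets

We need only two properties of the Parseval frame defined in [2, Section 2.1]. Write $\xi$ for spatial and $\omega$ for temporal frequency. An element $\psi$ of scale $j$ satisfies $|\widehat\psi|\lesssim2^{-5j/2}$. On the support of $\widehat\psi$ we have $|(\xi,\omega)|\simeq4^j$, and $\xi$ lies in a double sector of aperture $O(2^{-j})$. The coarse elements have frequencies in a fixed bounded set.

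**Proposition 4.** *Let $u$ be a nonzero multiple of the indicator of a disc, and let $z$ be smooth. For every $\theta$, cylindrical shearlets satisfy $e_N(u_\theta)^2\gtrsim N^{-2/3}$.*

*Proof.* Put $f=u_\theta$, so that $|\widehat f(\xi,\omega)|=|\widehat u(\xi)|\,|\widehat z(\omega+v\cdot\xi)|$. The asymptotics of the Bessel function $J_1$ give

$$|\widehat u(\xi)|\lesssim(1+|\xi|)^{-3/2},\qquad \int_{\lambda\le|\xi|\le2\lambda}|\widehat u|^2\simeq\lambda^{-1}\quad\text{for large }\lambda.$$

Let $\psi$ have scale $j$, and let $c=c(v)>0$ be small. On the part of $\operatorname{supp}\widehat\psi$ where $|\xi|\ge c4^j$, we have $|\widehat u|\lesssim8^{-j}$, and $\xi$ ranges over an area $O(8^j)$. On the remaining part $|\omega+v\cdot\xi|\gtrsim4^j$, so the rapid decay of $\widehat z$ applies. Hence

$$\int|\widehat f|\,|\widehat\psi|\lesssim2^{-5j/2}.$$

Let $\widehat g$ be the restriction of $\widehat f$ to $\{\lambda\le|\xi|\le2\lambda,\ |\omega+v\cdot\xi|\le1\}$. Then $\langle f,g\rangle=\|g\|^2\simeq\lambda^{-1}$. Only scales with $4^j\simeq\lambda$ meet this set, so $|\langle f,\psi\rangle\langle\psi,g\rangle|\lesssim\lambda^{-5/2}$ for every element $\psi$. Therefore

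$$\|g\|^2\le e_N(f)\|g\|+CN\lambda^{-5/2}.$$

Take $\lambda$ to be a large multiple of $N^{2/3}$. ∎

**Remark 2.1.** Proposition 4 includes $\theta=0$. Thus the $N^{-2}$ estimate for still scenes recalled in [2, Section 2.2.1] cannot hold for the system as defined there. For still scenes this is easy to repair. In the tensor product of curvelets with smooth compactly supported wavelets in time, the coefficients of $u(x)z(t)$ factor, and they lie in $\ell^p$ for every $p>2/3$. A shear of this frame handles any one known velocity. We show next that no repair is possible when the velocity is unknown.

## 3 A lower bound for all frames

A coefficient of $u_\theta$, viewed as a function of $\theta$, is an integral along the line $t\mapsto(a+tv,t)$. We use this to show that large coefficients cannot occur for too many $\theta$.

### 3.1 A bilinear estimate for the X-ray transform

For $F\in\mathcal H:=L^2(\mathbb R^3)\cap L^1(\mathbb R_t;L^2(\mathbb R^2))$, let

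$$XF(a,v)=\int_{\mathbb R}F(a+tv,t)\,dt .$$

For each $v$, the integral converges absolutely for almost every $a$ and defines a function in $L^2(\mathbb R^2)$.

**Proposition 5.** *Let $F,G\in\mathcal H$ and $\mu,\lambda>0$. Suppose that the spatial Fourier transforms of $F$ and $G$ are supported in $\{|\xi|\le\mu\}$ and $\{|\xi|\ge\lambda\}$, respectively. Then*

$$\|XF\cdot XG\|_{L^2(\mathbb R^4)}\lesssim(\mu/\lambda)^{1/8}\|F\|\,\|G\|.$$

*Proof.* Put $(F_1,F_2,F_3,F_4)=(F,\overline F,G,\overline G)$ and $m_k(t)=\|F_k(\cdot,t)\|$. Expanding as in [4, 6], we have

$$\|XF\cdot XG\|^2=\int_{\mathbb R^4}J(\mathbf t)\,d\mathbf t,\qquad J(\mathbf t)=\int_{\mathbb R^4}\prod_{k=1}^4F_k(a+t_kv,t_k)\,da\,dv. \tag{3.1}$$

The estimates below also prove absolute convergence.

Arrange the four times in increasing order, and call the consecutive gaps $\Delta_1,\Delta_2,\Delta_3$. Set $\varrho=\min\Delta_k/\max\Delta_k$. The map $(a,v)\mapsto(a+tv,a+t'v)$ has Jacobian $|t-t'|^2$. Apply Cauchy–Schwarz, grouping the first time in the ordering with the third, and the second with the fourth. This gives

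$$\int\prod_k|F_k(a+t_kv,t_k)|\,da\,dv\le\frac{\prod_km_k(t_k)}{(\Delta_1+\Delta_2)(\Delta_2+\Delta_3)}\le\varrho^{1/4}\frac{\prod_km_k(t_k)}{\Delta_1^{3/4}\Delta_2^{1/2}\Delta_3^{3/4}}. \tag{3.2}$$

For the last step we used

$$(x+y)^{-1}\le x^{-3/4}y^{-1/4}\min(x/y,y/x)^{1/4}$$

twice with $y=\Delta_2$. The product of the two minima is at most $\varrho$.

Let $\mathcal I$ denote convolution with $|t|^{-3/4}$. By the Hardy–Littlewood–Sobolev inequality, $\mathcal I$ maps $L^2(\mathbb R)$ to $L^4(\mathbb R)$, and convolution with $|t|^{-1/2}$ maps $L^{4/3}$ to $L^4$. On the region $t_1<t_2<t_3<t_4$, the integral of the last fraction in (3.2) is therefore at most

$$\iint\frac{(m_2\,\mathcal Im_1)(t_2)\,(m_3\,\mathcal Im_4)(t_3)}{|t_2-t_3|^{1/2}}\,dt_2\,dt_3\lesssim\|m_2\,\mathcal Im_1\|_{4/3}\|m_3\,\mathcal Im_4\|_{4/3}\lesssim\|F\|^2\|G\|^2.$$

The other orderings give the same bound.

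It remains to show that $J(\mathbf t)=0$ when $\varrho>6\mu/\lambda$. Substitute $y=a+t_4v$ in (3.1) and integrate first in $v$. The fourth factor does not depend on $v$. The first two factors are band-limited and hence bounded. Their product is an $L^2$ function of $v$, with spectrum in the ball of radius

$$\mu(|t_1-t_4|+|t_2-t_4|)\le6\mu\max\Delta_k .$$

The third factor is an $L^2$ function of $v$ whose frequencies have modulus at least $\lambda|t_3-t_4|\ge\lambda\min\Delta_k$. If $\varrho>6\mu/\lambda$, the integral in $v$ vanishes by Plancherel's theorem. Thus (3.1) is $O((\mu/\lambda)^{1/4}\|F\|^2\|G\|^2)$. ∎

### 3.2 Coefficients of a uniformly moving edge

Fix a cartoon $u$ with a curved edge, and fix $R>0$. In the rest of this section constants may depend on $u$, $z$ and $R$. Curvature enters only through the following test functions.

**Lemma 6.** *There is $\lambda_0\ge1$ such that, for every $\lambda\ge\lambda_0$, some real $g\in L^2(\mathbb R^2)$ satisfies*

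$$\operatorname{supp}\widehat g\subset\{\lambda\le|\xi|\le2\lambda\},\qquad\|\widehat g\|_\infty\lesssim\lambda^{-1/2},\qquad|\langle u,g\rangle|\gtrsim1 .$$

*Proof.* After a rigid change of coordinates, $S=\{x_2\le\gamma(x_1)\}$ near the origin, with $\gamma(0)=\gamma'(0)=0$, $\gamma''(0)\ne0$ and $h(0)\ne0$. Take a nonzero radial bump $\widehat{k_0}\ge0$ supported in $1\le|\xi|\le2$, and put $k=\partial_2k_0$. Then

$$\int_{y_2<0}k(y)\,dy=\int\widehat{k_0}(0,\xi_2)\,d\xi_2>0.$$

Let $\zeta\ge0$ be a smooth function of integral one, supported in a short interval about $0$. With $\Gamma(r)=(r,\gamma(r))$, define

$$g(x)=\int\lambda^2k\big(\lambda(x-\Gamma(r))\big)\zeta(r)\,dr,\qquad \widehat g(\xi)=\widehat k(\xi/\lambda)\int e^{-2\pi i(\xi_1r+\xi_2\gamma(r))}\zeta(r)\,dr.$$

We may assume that $|\gamma'|\le1/2$ and $|\gamma''|\gtrsim1$ on the interval. If $|\xi_2|\ge|\xi_1|$, the second derivative of the phase has size $\gtrsim|\xi|$. Otherwise its first derivative is monotone and has size $\gtrsim|\xi|$. In both cases van der Corput's lemma [13, Chapter VIII] gives $|\widehat g|\lesssim\lambda^{-1/2}$.

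By dominated convergence, as $\lambda\to\infty$,

$$\langle u,g\rangle=\iint u(\Gamma(r)+y/\lambda)k(y)\zeta(r)\,dy\,dr\longrightarrow\int\zeta(r)h(\Gamma(r))\int_{y_2<\gamma'(r)y_1}k(y)\,dy\,dr.$$

By continuity, the limit is nonzero if the interval is short enough. ∎

**Lemma 7.** *Let $(\psi_i)$ be Bessel with bound $B$, let $\|\tilde\psi_i\|\le M$, and let $g$ be as in Lemma 6. Then*

$$H(\theta)^2:=\sum_i|\langle u_\theta,\psi_i\rangle|^2|\langle\tilde\psi_i,g_\theta\rangle|^2\qquad\text{satisfies}\qquad\int_{\Theta_R}H(\theta)^2\,d\theta\lesssim\frac{BM^2}{\lambda}.$$

*Proof.* For $w=u$ or $w=g$, define

$$T_w\psi(y,t)=z(t)\int\psi(x,t)\,w(x-y)\,dx.$$

Then $T_w\psi\in\mathcal H$ and $\langle\psi,w_\theta\rangle=XT_w\psi(\theta)$. The functions $G_i=T_g\tilde\psi_i$ have spatial spectrum in $\lambda\le|\xi|\le2\lambda$, and

$$\|G_i\|\lesssim M\lambda^{-1/2}. \tag{3.3}$$

We next decompose the coefficients of $u_\theta$ by frequency. Let $P_1$ be the spatial Fourier projection onto $|\xi|\le1$. For $\mu=2,4,8,\dots$, let $P_\mu$ project onto $\mu/2<|\xi|\le\mu$. Let $\chi$ be the indicator of $\{|y|\le2R\}$. Choose a Schwartz function $\kappa$ with $\widehat\kappa=1$ on $[-R,R]$, put $\kappa_\mu(t)=\mu\kappa(\mu t)$, and set

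$$U_\mu\psi=\kappa_\mu*_tP_\mu(\chi\,T_u\psi)\in\mathcal H.$$

The factor $\chi$ does not change $XT_u\psi$ on $\Theta_R$. The Fourier transform of $XF(\cdot,v)$ is $\widehat F(\xi,-v\cdot\xi)$. Hence, for $|v|\le R$,

$$XU_\mu\psi(\cdot,v)=P_\mu X(\chi T_u\psi)(\cdot,v).$$

Summing over dyadic $\mu$ gives

$$|\langle u_\theta,\psi\rangle|\le\sum_\mu|XU_\mu\psi(\theta)|\qquad\text{for a.e. }\theta\in\Theta_R. \tag{3.4}$$

We claim that the Hilbert–Schmidt norms of the $U_\mu$ are uniformly bounded. Put $u^x(y)=\chi(y)u(x-y)$. These functions satisfy (2.1) uniformly in $x$, and they vanish for $x$ outside a bounded set. Apply Plancherel's theorem to (2.1) and average over shifts of length at most $1/\mu$. This gives $\|P_\mu u^x\|^2\lesssim\mu^{-1}$ for $\mu\ge2$, and the case $\mu=1$ is immediate. The kernel of $U_\mu$ is $\kappa_\mu(t-t')z(t')P_\mu u^x(y)$, so

$$\|U_\mu\|_{\rm HS}^2=\|\kappa_\mu\|^2\|z\|^2\int\|P_\mu u^x\|^2dx\lesssim\mu\cdot\mu^{-1}=1.$$

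For any orthonormal basis $(b_l)$, the Bessel inequality now gives

$$\sum_i\|U_\mu\psi_i\|^2=\sum_l\sum_i|\langle\psi_i,U_\mu^*b_l\rangle|^2\le B\|U_\mu\|^2_{\rm HS}\lesssim B. \tag{3.5}$$

Apply Proposition 5 to $U_\mu\psi_i$ and $G_i$, exchanging their roles when $\mu>\lambda$. By (3.3)–(3.5) and Minkowski's inequality,

$$\|H\|_{L^2(\Theta_R)}\le\sum_\mu\Big(\sum_i\|XU_\mu\psi_i\cdot XG_i\|^2\Big)^{1/2}\lesssim \frac{B^{1/2}M}{\lambda^{1/2}}\sum_\mu\min\Big(\frac\mu\lambda,\frac\lambda\mu\Big)^{1/8}.$$

The last sum is bounded independently of $\lambda$. ∎

### 3.3 Uniform motion: approximation rates

We can now prove the main result.

**Theorem 8.** *Let $u$ be a cartoon with a curved edge, let $z\neq0$, and let $R>0$. There is $C=C(u,z,R)$ with the following property. For every Bessel sequence $(\psi_i)$ with bound $B$, every sequence with $\|\tilde\psi_i\|\le M$, and all $N\ge1$ and $\eta>0$,*

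$$\big|\{\theta\in\Theta_R:\ e_N(u_\theta)^2\le\eta/N\}\big|\le C(1+BM^2)\,\eta .$$

*Proof.* For $\lambda\ge\lambda_0$, Lemma 6 gives

$$|\langle u_\theta,g_\theta\rangle|=\|z\|^2|\langle u,g\rangle|\ge c_1,\qquad\|g_\theta\|\le C_1\lambda^{1/2}.$$

If $|I|\le N$, then Cauchy–Schwarz gives $|\sum_{i\in I}\langle u_\theta,\psi_i\rangle\langle\tilde\psi_i,g_\theta\rangle|\le N^{1/2}H(\theta)$. Testing the approximation error against $g_\theta$, we obtain

$$c_1\le C_1\lambda^{1/2}e_N(u_\theta)+N^{1/2}H(\theta).$$

Put $\eta_0=c_1^2/(4C_1^2\lambda_0)$. For $\eta>\eta_0$ the claim holds with $C=|\Theta_R|/\eta_0$. For $\eta\le\eta_0$, choose $\lambda=c_1^2N/(4C_1^2\eta)\ge\lambda_0$. Then $e_N(u_\theta)^2\le\eta/N$ forces $H(\theta)^2\ge c_1^2/(4N)$. By Lemma 7 and Chebyshev's inequality, this occurs on a set of measure $O(BM^2N/\lambda)=O(BM^2\eta)$. ∎

**Corollary 9.** *Let $(\psi_i)$ be any frame of $L^2(\mathbb R^3)$, and let $s\ge2$.*

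1. *We have $\sup_{f\in\mathcal G_s}e_N(f)^2\gtrsim N^{-1}$ for all $N\ge1$.*
2. *If $u$ has a curved edge and $z\ne0$, then for almost every $\theta$,*
$$\limsup_{N\to\infty}Ne_N(u_\theta)^2>0\qquad\text{and}\qquad\sum_i|\langle u_\theta,\psi_i\rangle|=\infty.$$
3. *Suppose that $(\psi_i)$ is a real orthonormal basis. Observe $y_i=\langle f,\psi_i\rangle+\delta\epsilon_i$, with independent standard Gaussian $\epsilon_i$ and $0<\delta\le1$. If the $i$th coefficient of an estimator $f^\delta$ always lies between $0$ and $y_i$, then*
$$\sup_{f\in\mathcal G_s}\mathbb E\|f^\delta-f\|^2\gtrsim\delta .$$

*Proof.* For (1), choose $z$ and $R$ so that $u_\theta\in\mathcal G_s$ on $\Theta_R$, and take $\eta$ small in Theorem 8.

For (2), Fatou's lemma shows that $\{\theta\in\Theta_R:\limsup Ne_N(u_\theta)^2<\eta\}$ has measure $O(\eta)$. Let $\eta\to0$, and then $R\to\infty$. Summable coefficients would satisfy $c_k^*=o(1/k)$, and (2.2) would give $Ne_N^2\to0$.

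For (3), write $c_i=\langle f,\psi_i\rangle$. If $c_i\ge0$, the error in this coefficient is at least $\min(c_i,\delta)$ on the event $\epsilon_i\le-1$. The case $c_i<0$ is symmetric. The risk is therefore at least a constant times

$$\sum_i\min(c_i^2,\delta^2)\ge\min\big(N\delta^2,e_N(f)^2\big).$$

Take $N=\lceil1/\delta\rceil$ and use (1). ∎

**Remark 3.1** (consequences for regularization). By (2), a penalty $\sum_iw_i|\langle f,\psi_i\rangle|^p$ with $p\le1$ and $\inf w_i>0$ is infinite at almost every $u_\theta$. Statement (3) covers variational denoising with any weighted $\ell^p$ penalty in an orthonormal basis. In contrast, least squares over an $\varepsilon$-net has the standard risk bound $O(\varepsilon^2+\delta^2\log\mathcal N(\mathcal G_s,\varepsilon))$. By Proposition 2, this is $O(\delta^{4/3})$ for $\varepsilon=\delta^{2/3}$.

## 4 A lower bound for dictionaries

Theorem 8 concerns coefficients that depend linearly on the target. We now allow arbitrary coefficients and arbitrary redundancy, and we let both the shape and the path vary.

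### 4.1 Sparse expansions

A *dictionary* is a sequence $(\phi_i)_{i\ge1}$ in $L^2(\mathbb R^3)$ with $\|\phi_i\|\le1$. We use the following form of the sparsity criterion of [5].

**Definition 10.** Let $0<p<1$. A class is *$p$-sparse* in $(\phi_i)$ if there are $C,m$ such that each of its elements has an expansion

$$f=\sum_{k\ge1}c_k\phi_{i_k},\qquad|c_k|\le Ck^{-1/p},\qquad i_k\le Ck^m. \tag{4.1}$$

The last condition is polynomial depth search. A bounded weighted synthesis penalty implies this property.

**Lemma 11.** *Let $0<p,\varepsilon<1$. If each $f$ in a class can be written as $\sum_ic_i\phi_i$ with $\sum_i|c_i|^pi^\varepsilon\le C$, then the class is $p$-sparse.*

*Proof.* Put $d_i=\max(|c_i|,i^{-2/p})$, so that $\sum_id_i^pi^\varepsilon\le C'$. Order the indices so that $d_{i_1}\ge d_{i_2}\ge\cdots$. Then $k^{-2}\le d_{i_k}^p\le C'/k$. Hence $|c_{i_k}|^p\le C'/k$ and $i_k^\varepsilon\le C'k^2$. ∎

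### 4.2 Interaction of shape and motion

Perturbations of the shape and of the path add up in the position of the edge. Taking the indicator function turns this sum into a product. Matrices carry the Frobenius norm.

**Lemma 12.** *For large $n$, put $n'=\lceil n^{2/s}\rceil$ and $d=nn'$. There are a linear contraction $\Pi:L^2(\mathbb R^3)\to\mathbb C^{n\times n'}$ and a number $w_n\simeq n^{-1}d^{-1/2}$ such that*

$$w_n\,b\otimes b'\in\Pi(\mathcal G_s)\qquad\text{for all }b\in\{0,1\}^n,\ b'\in\{0,1\}^{n'}.$$

*Proof.* Start with the disc of radius $1/4$ centred at $(1/2,1/2)$. Let $x_2=\gamma_0(x_1)$ be its upper arc over $[0.45,0.55]$. Divide this interval into $n$ equal parts, and divide the time interval $[1/4,3/4]$ into $n'$ equal parts. Fix a smooth bump supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $\beta_j$ and $\beta'_l$ be its affine copies on these parts.

With $\tau=c_*n^{-2}$, replace the arc and choose the path by

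$$x_2=\gamma_0(x_1)+\tau\sum_jb_j\beta_j(x_1),\qquad q(t)=\Big(0,\ \tau\sum_lb'_l\beta'_l(t)\Big).$$

The perturbation of the arc is $O(c_*)$ in $C^2$, and $\|q\|_{C^s}=O(c_*)$. For small $c_*$, the new radius function is $C^2$-close to $1/4$, so the shape and path are admissible. Choose admissible $h$ and $z$ equal to positive constants on $[1/8,7/8]^2$ and $[1/4,3/4]$. Call the product of these constants $c_0$.

Let $E_{jl}$ be the set where $x_1$ and $t$ lie in the middle halves of their $j$th and $l$th intervals, and

$$\tau<x_2-\gamma_0(x_1)<2\tau.$$

These sets are disjoint and have volume $\tau/(80d)$. A point of $E_{jl}$ lies in the moving object exactly when $x_2-\gamma_0(x_1)\le\tau(b_j+b'_l)$. Thus $f=c_0b_jb'_l$ on $E_{jl}$. Define $(\Pi f)_{jl}=|E_{jl}|^{-1/2}\int_{E_{jl}}f$ and $w_n=c_0(\tau/(80d))^{1/2}$. ∎

### 4.3 General motion: sparsity exponents

**Theorem 13.** *Let $0<p<1$. If $\mathcal G_s$ is $p$-sparse in some dictionary, then*

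$$p\ge\frac{2s}{3s-2}.$$

*In particular, $\mathcal G_2$ is not $p$-sparse in any dictionary for any $p<1$. For a Bessel dictionary, the same conclusions hold without the restriction on $i_k$ in (4.1).*

*Proof.* We use Lemma 12. All constants are independent of $n$.

*Step 1: reduction to polynomially many atoms.* Apply $\Pi$ to the expansions (4.1). We claim that, with error $O(n^{-5})$, they use only a fixed set $\mathcal D$ of at most $n^{C}$ matrices of norm at most one.

Under polynomial depth search, discard the terms with $k>n^L$, where $L(1/p-1)\ge5$. For a Bessel dictionary, discard instead the terms with $\|\Pi\phi_i\|\le n^{-5}$. Their sum is $O(n^{-5})$, since the coefficients are summable. At most $Bn^{12}$ atoms remain, because $\sum_i\|\Pi\phi_i\|^2\le Bd\le Bn^2$.

*Step 2: heads and tails.* For $\sigma\in\{\pm1\}^n$ and $\sigma'\in\{\pm1\}^{n'}$, the matrix $Y=\sigma\otimes\sigma'$ is a signed sum of four matrices $b\otimes b'$. Split each of the four expansions after the term $k=K$, where $K\le n$. Round the leading coefficients to $n^{-6}(\mathbb Z+i\mathbb Z)$. We obtain

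$$w_nY=Y_{\rm head}+Y_{\rm tail}+O(n^{-5}). \tag{4.2}$$

The tail is a combination of elements of $\mathcal D$ whose coefficients have $\ell^1$ norm $O(K^{1-1/p})$. The head takes at most $n^{C_2K}$ values, with $C_2$ independent of $K$. Choose $K=\lfloor n/(16C_2\log n)\rfloor$, so that there are at most $e^{n/16}$ heads.

*Step 3: small correlations.* Let all signs be independent and uniform. Khintchine's inequality, applied in $\sigma$ and then in $\sigma'$ with Minkowski's inequality, gives

$$\big(\mathbb E|\langle D,Y\rangle|^r\big)^{1/r}\le r\qquad(D\in\mathcal D,\ r\ge2).$$

Take $r=2+\log(2|\mathcal D|)$. By Markov's inequality and a union bound, with probability at least $1/2$,

$$\max_{D\in\mathcal D}|\langle D,Y\rangle|\le er\lesssim\log n. \tag{4.3}$$

*Step 4: cancellation of the head.* There is a set of pairs $(\sigma,\sigma')$, of probability at least $\frac12e^{-n/16}$, on which (4.3) holds and the head is constant. Fix one pair in this set, with matrix $Y$. By Hoeffding's inequality, a uniform sign vector $\tilde\sigma$ satisfies $|\sigma\cdot\tilde\sigma|>n/2$ with probability at most $2e^{-n/8}$. For large $n$, the set therefore contains a pair whose matrix $\tilde Y$ satisfies $|\langle\tilde Y,Y\rangle|\le d/2$.

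Subtract the two identities (4.2) and take the inner product with $Y$. The heads cancel. Since $\|Y\|^2=d\le n^2$, (4.3) gives

$$\tfrac12w_nd\lesssim K^{1-1/p}\log n+n^{-4}.$$

Here $w_nd\simeq n^{1/s-1/2}$ and $K\simeq n/\log n$. Letting $n\to\infty$ yields $1/p\le3/2-1/s$. ∎

For $s=2$ the exponent is sharp, since the shearlet coefficients in Theorem 3 decay like $k^{-1}\log k$. For smoother paths, suitable dictionaries give summable expansions, although Corollary 9 still rules out summable frame coefficients. The construction is in Appendix A.

**Proposition 14.** *For each $s\ge3$ there is a dictionary in which $\mathcal G_s$ is $p$-sparse whenever $\frac{2s+4}{3s+2}<p<1$.*

**Remark 4.1** (lower Riesz bounds). Theorem 13 implies a separation of the type studied in [8]. Suppose that $\|\sum c_i\phi_i\|^2\gtrsim\sum|c_i|^2$. Suppose also that all $f\in\mathcal G_2$ have $N$-term approximants $f_N$, drawn from the first $O(N^m)$ atoms, with squared error uniformly $O(N^{-\alpha})$.

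Then $f_{2^{j+1}}-f_{2^j}$ has $O(2^j)$ coefficients, of $\ell^2$ norm $O(2^{-j\alpha/2})$. By Hölder's inequality, it contributes $O(2^{j(1-p/2-p\alpha/2+m\varepsilon)})$ to the sum in Lemma 11. If $\alpha>1$, these contributions are summable for some $p<1$ and $\varepsilon>0$. This contradicts Theorem 13, so $\alpha\le1$.

## 5 Discussion and conclusions

Cartoon-like videos have the entropy of two-dimensional cartoons and the sparsity of three-dimensional ones. For approximation by frame coefficients, the optimal squared error on $\mathcal G_s$ lies between constant multiples of $N^{-1}$ and $N^{-1}\log^2N$. An unknown initial position and constant velocity already force the lower bound. For $C^2$ paths, dictionaries with polynomial depth search cannot improve the sparsity exponent $p=1$.

The regularization theorems of [2] assume source conditions and do not use the conjecture. Our results concern the choice of prior. In denoising, an estimator that searches over shapes and paths improves on shrinkage in every orthonormal basis by a power of the noise level.

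Two questions remain open here. For $s\ge3$ we have only located the best dictionary exponent between $2s/(3s-2)$ and $(2s+4)/(3s+2)$. We have also not determined the best $N$-term rate in redundant dictionaries when the coefficients may be large and may change freely with $N$.

## Appendix A. Ancillary proofs for Sections 2 and 4

*Proof of Proposition 2.* Let $x_S$ denote the centre of the star-shaped set. By (2.1), two videos satisfy

$$\|f-\tilde f\|\lesssim\|h-\tilde h\|_\infty+\|z-\tilde z\|_\infty+\big(\|\rho-\tilde\rho\|_\infty+|x_S-x_{\tilde S}|+\|q-\tilde q\|_\infty\big)^{1/2}.$$

A bounded set of $C^2$ functions on a $k$-dimensional cube has uniform $\eta$-entropy $O(\eta^{-k/2})$ [11]. Cover the possible $h,z$ to accuracy $\varepsilon$, and the possible $\rho,x_S,q$ to accuracy $\varepsilon^2$. The total entropy is $O(\varepsilon^{-1})$.

Conversely, take $b'=(1,\dots,1)$ in Lemma 12. Let $b$ range over $e^{cn}$ binary words at mutual Hamming distance at least $n/4$. The corresponding videos are separated by at least $w_n\sqrt d/2\simeq1/n$. ∎

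*Proof of Proposition 14.* We expand $u$ in curvelets and move each curvelet along piecewise polynomial paths.

Let $(\varphi_\nu)$ be the Parseval frame of curvelets [3], and put $u_\nu=\langle u,\varphi_\nu\rangle$. Uniformly over cartoons, the $k$th largest coefficient is $O(k^{-3/2}\log^{3/2}k)$ for $k\ge2$. Hence

$$\sum_\nu|u_\nu|^r\lesssim1\qquad(r>2/3). \tag{A.1}$$

Each curvelet has a frequency $\lambda_\nu\ge1$ and a centre $x_\nu$. Its frequency support gives $\|\nabla\varphi_\nu\|\lesssim\lambda_\nu$, and its spatial decay gives $|u_\nu|\lesssim\lambda_\nu^{-3/4}(1+|x_\nu|)^{-1}$. Enumerate the curvelets by increasing $\lambda_\nu(1+|x_\nu|)$. Their number grows polynomially in this quantity. Thus, whenever $u_\nu\ne0$,

$$\lambda_\nu\lesssim|u_\nu|^{-4/3},\qquad\nu\lesssim|u_\nu|^{-C}. \tag{A.2}$$

For a dyadic interval $J\subset[0,1]$ of length $2^{-l}$, take the Taylor polynomial of $q$ of degree $s-1$ at the left endpoint. Round its coefficients to multiples of $2^{-ls}$, and call the result $q_J$. Then $|q-q_J|\lesssim2^{-ls}$ on $J$, and there are at most $2^{C(l+1)}$ possible pairs $(J,q_J)$.

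Let $l_\nu\ge0$ be the least integer with $2^{l_\nu s}\ge\lambda_\nu$, and let $J^+$ be the parent of $J$. On $0\le t\le1$ we have the telescoping expansion

$$\varphi_\nu(x-q(t))=\sum_{l\ge l_\nu}\sum_{|J|=2^{-l}}\Phi_{\nu,J}(x,t),\qquad \Phi_{\nu,J}=\chi_J(t)\big[\varphi_\nu(x-q_J(t))-\varphi_\nu(x-q_{J^+}(t))\big],$$

where the second term in brackets is omitted for $l=l_\nu$. The gradient bound gives convergence in $L^2$, and

$$\|\Phi_{\nu,J}\|\lesssim2^{-l/2}2^{-(l-l_\nu)s}.$$

Finally, expand $z=\sum_{k\ge1}z_k\zeta_k$ in the Faber–Schauder system. Here $\|\zeta_k\|_\infty=1$ and $|z_k|\lesssim k^{-2}$, since $z\in C^2$.

The dictionary consists of all possible nonzero products $\zeta_k\Phi_{\nu,J}$, normalized and listed by increasing $k\nu2^l$. The index of such a product is $O((k\nu2^l)^C)$. Multiply the three expansions. For small $\varepsilon>0$, the resulting coefficients of $f$ satisfy

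$$\sum_i|c_i|^pi^\varepsilon\lesssim\sum_kk^{-2p+C\varepsilon}\sum_\nu|u_\nu|^p\nu^{C\varepsilon}\sum_{l\ge l_\nu}2^{l(1-p/2+C\varepsilon)}2^{-(l-l_\nu)sp}.$$

The sums over $k$ and $l$ converge because $p>2/3$. By (A.2), the right-hand side is at most a constant times

$$\sum_\nu|u_\nu|^p\nu^{C\varepsilon}\lambda_\nu^{(1-p/2+C\varepsilon)/s}\lesssim\sum_\nu|u_\nu|^r,\qquad r=p-\frac{4-2p}{3s}-C'\varepsilon.$$

If $p>(2s+4)/(3s+2)$, then $r>2/3$ for small $\varepsilon$, and (A.1) bounds the sum. Since $p<1$, the expansion converges absolutely. Lemma 11 completes the proof. ∎
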